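# Proving Expected Sensitivity of Probabilistic Programs with Conditional Branches: An Exact Criterion for Linear Tests and Random Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected sensitivity bounds the change in the expected output of a probabilistic program by an affine or linear function of the change in its input. For loops with a random, input-dependent number of iterations, the martingale rule of Wang et al. needs a continuous loop body, which in general excludes conditional branches. We determine which branches can be admitted when tests are linear, each arm adds a random increment of finite variance, and the loop body satisfies an overlap (aperiodicity) condition.

The *type* of a branch boundary is its normal together with the jump of the mean increment across it. We work over real variables and factor out untested directions. A finite set of types then preserves expected affine-sensitivity, for all distributions and uniformly in the number and order of iterations, if and only if three conditions hold: the jumps point back towards their boundaries, all infinite products of the associated projections converge, and the projections are transversal.

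Under these conditions, a loop with a Lipschitz ranking supermartingale is affine-sensitive in the Kantorovich distance. It is linear-sensitive if each iteration begins by adding sufficiently regular continuous noise to the variables that are read. For rational types the criterion is semi-decidable.

## 1 Introduction

*Expected sensitivity.* A probabilistic program is expected affine-sensitive if inputs at distance $s$ give expected outputs at distance at most $As+B$. It is linear-sensitive if one can take $B=0$. For a loop with unbounded running time, the point is that $A$ and $B$ must not grow with the number of iterations.

*Conditional branches.* Two nearby runs can fall on different sides of a test and then receive unrelated updates. In a long loop this can happen again and again. Yet schedulers, load balancers and threshold controllers consist largely of such tests.

*Previous results.* Barthe et al. [3] and Huang et al. [10] treat loops with a fixed number of iterations. Wang, Fu, Chatterjee, Deng and Xu [16] handle input-dependent termination through ranking supermartingales (RSMs), provided that the loop body is Lipschitz continuous. They name conditional branches as their main limitation and argue that branches typically destroy sensitivity. The extension that they sketch has an error proportional to the expected running time. Later logics [1, 2] can relate runs that take different branches, but they leave the choice of coupling and invariant to the user. These works do not say which branches preserve sensitivity.

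*Our contributions.* We answer this question for branches that test linear inequalities and select a random increment of finite variance. All sensitivity results assume the overlap condition (H2) of Section 2.

1. We characterize the sets of branch types that are *safe*, meaning that they preserve expected affine-sensitivity for all distributions and uniformly over all sequences of iterations (Theorem 3.6). The characterization is over real variables. It involves only normals and means.
2. Under the criterion, two runs can be coupled so that the expected number of iterations in which their difference changes is bounded independently of time (Theorem 5.1). This holds over the reals and the integers. It also allows linear assignments that meet the criterion and keep updates bounded.
3. For loops that meet the criterion and have a Lipschitz RSM, we derive affine-sensitivity (Theorem 5.4). If each iteration begins with sufficiently regular continuous noise, we derive linear-sensitivity (Theorem 5.5).
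4. We give two convex feasibility tests that imply the criterion, and an algorithm that halts exactly on the rational instances that satisfy it (Section 7).

*Technical contribution.* The matrix conditions in the criterion come from the deterministic theory of the Skorokhod problem [7, 11], where every correction has a fixed direction. Here each disagreement between two runs injects fresh noise, and the usual synchronous coupling diverges (Example 4.2). We instead steer the difference of the two runs into smaller and smaller subspaces on which tests agree. A multiscale convex potential makes the remaining disagreements pay for themselves. The converse shows that each of the three conditions is forced.

*Limitation.* We classify sets of branch types, so an individual program that uses an unsafe set may still be sensitive. The overlap condition cannot be dropped (Example 4.3). Nested loops are not treated. Our coefficients can be towers of exponentials whose height is linear in the number of tested variables. We do not know whether the criterion is decidable.

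## 2 Probabilistic Programs

**The Syntax.** A state is a pair $z=(x,w)$. The *control variables* $x$ range over $\mathbb X$, which is $\mathbb R^n$ or $\mathbb Z^n$. The *accumulators* $w$ form a real vector that the loop body never reads. We write $|\cdot|$ for the $\ell_1$-norm and $\|\cdot\|$ for its operator norm. There are three atomic statements.

- An *increment* $z:=z+r$, where $r$ is sampled from a fixed distribution with finite second moment. This includes **skip**.
- A *conditional*, which is a finite nest of **if**–**then**–**else** statements with tests $a\cdot x\ge c$ and with increments at the leaves.
- A *linear assignment* $x:=Sx$.

For each conditional we require a vector $\zeta$ with $a\cdot\zeta>0$ for all its tests. This only fixes how ties are broken, since a test can be reversed by swapping its arms. Over $\mathbb Z^n$, the vectors $a$ and matrices $S$ are integral.

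A *body* is built from atomic statements by sequential composition and probabilistic choice. A *simple while loop* is **while** $\Phi$ **do** $P$ **od**, where $P$ is a body and the guard $\Phi$ is a Borel predicate on $z$ with satisfaction set $[\![\Phi]\!]$.

**The Semantics.** A body defines a Markov kernel. We write $Z_t=(X_t,W_t)$ for the state after $t$ iterations and $T$ for the number of iterations of a loop. We use two conditions on a body, relative to a set $U$ of states.

- **(H1) Bounded update.** There is $d$ with $\mathbb E_z|Z_1-z|^2\le d^2$ for all $z\in U$.
- **(H2) Overlap.** There are $p>0$ and a distribution $\nu$ such that the law of $X_1-x$ dominates $p\nu$ for all $z\in U$. Here $\nu$ is uniform on a ball if $\mathbb X=\mathbb R^n$, and uniform on a translate of $\{0,e_1,\dots,e_n\}$ if $\mathbb X=\mathbb Z^n$.

Condition (H1) is automatic when there are no linear assignments. Condition (H2) holds if, with positive probability, the body just adds a $\nu$-distributed increment. It also holds if (H1) does and the body ends by adding nondegenerate Gaussian noise to $x$.

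**Definition 2.1.** A *Lipschitz RSM-map* for a loop is an $M$-Lipschitz function $\eta$ on states, together with $\epsilon>0$, such that for every $z\models\Phi$:

- (A1) $\eta(z)\ge0$;
- (A2) almost surely, $Z_1\not\models\Phi$ implies $\eta(Z_1)\le0$;
- (A3) $\mathbb E_z\,\eta(Z_1)\le\eta(z)-\epsilon$.

This is the notion used in [16], without its lower bound on $\eta$ at termination.

## 3 Expected Sensitivity and Branch Types

**Definition 3.1.** A program is *expected affine-sensitive* over a set of inputs, with coefficients $A,B$, if for all inputs $z,z'$ in the set the expected final values of each variable differ by at most $A|z-z'|+B$. It is affine-sensitive *in the Kantorovich distance* if the two outputs can be coupled with expected distance at most $A|z-z'|+B$. In both cases we say *linear-sensitive* when $B=0$.

The first notion is that of [16] with threshold $\theta=\infty$. The second implies the first. We prove positive results for the second and negative results for the first.

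The hyperplanes of a conditional cut $\mathbb R^n$ into open chambers, and each chamber selects one leaf.

**Definition 3.2.** A *wall* is a facet shared by two chambers whose leaves have different distributions. Its *type* is the pair $(a,\delta)$, where $a$ is a normal pointing from the first chamber into the second, and $\delta$ is the mean increment of $x$ in the second chamber minus that in the first. We identify $(a,\delta)$ with $(\alpha a,\beta\delta)$ when $\alpha\beta>0$. The type is *restoring* if $a\cdot\delta<0$. Its *projection* is then
$$\Pi=I-\frac{\delta a^{\mathsf T}}{a\cdot\delta}.$$

Thus $\Pi$ projects onto $a^\perp$ along $\delta$. If all walls of a body are restoring, its *signature* is the set consisting of their projections and the matrices of its linear assignments.

Let $\Sigma$ be a finite set of matrices. A *trajectory* is a sequence $D_t=S_tD_{t-1}$ with $S_t\in\Sigma$, and its *length* is $\sum_t|D_t-D_{t-1}|$. For $J\subseteq\Sigma$ put
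$$\operatorname{Fix}(J)=\bigcap_{S\in J}\ker(I-S),\qquad \operatorname{Mov}(J)=\sum_{S\in J}\operatorname{range}(I-S).$$

**Definition 3.3.** The set $\Sigma$ is *convergent* if every product $S_t\cdots S_1$ of its members converges as $t\to\infty$. It is *transversal* if $\operatorname{Fix}(J)\cap\operatorname{Mov}(J)=\{0\}$ for all $J\subseteq\Sigma$.

We use the following known result.

**Theorem 3.4 (Vladimirov, Elsner and Beyn [15]).** *For a finite set $\Sigma$, the following are equivalent: $\Sigma$ is convergent; $D_t-D_{t-1}\to0$ along every trajectory; there is $C$ such that every trajectory has length at most $C|D_0|$.*

Now let $\mathbb X=\mathbb R^n$, and let $\mathcal B$ be a finite set of types whose normals span $\mathbb R^n$. Spanning is a normalization, because untested directions become accumulators after a linear change of variables. A *$\mathcal B$-body* is a body that has no linear assignments, has only walls with types in $\mathcal B$, and satisfies (H2) on all states.

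**Definition 3.5.** The set $\mathcal B$ is *safe* if the following holds for every finite family of $\mathcal B$-bodies. There are $A,B$ such that every finite sequential composition of members of the family is expected affine-sensitive over all inputs, with coefficients $A,B$.

**Theorem 3.6 (Main theorem).** *Let $\mathcal B$ be a finite set of types whose normals span $\mathbb R^n$. Then $\mathcal B$ is safe if and only if all its types are restoring and the set of their projections is convergent and transversal.*

Sufficiency follows from Theorem 5.1, with $U$ the whole state space and $\tau$ constant. Necessity is proved in Section 6.

## 4 Motivating Examples

**Example 4.1 (Load Balancing).** Two queues $x_1,x_2\in\mathbb Z$ run until their total backlog exceeds an input `cap`. The accumulator $w$ counts idle service slots. The batch sizes $r_1,r_2$ have arbitrary integer distributions with finite variance and means $\mu_1,\mu_2>0$.

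```
while x1 + x2 <= cap do
  choose one line uniformly at random:
    skip
    x1 := x1 + 1
    x2 := x2 + 1
    if x2 >= x1 then x1 := x1 + r1 else x2 := x2 + r2 fi
    if x1 >= 1  then x1 := x1 - 1  else w := w + 1 fi
    if x2 >= 1  then x2 := x2 - 1  else w := w + 1 fi
od
```

The running time is random and unbounded, and close inputs can take different branches. The rule of [16] does not apply.

**Example 4.2 (Synchronous coupling fails).** Let $x\in\mathbb Z$. With probability $1/2$, the body adds a uniform element of $\{-1,0,1\}$ to $x$. Otherwise it executes
$$\textbf{if } x\ge0 \textbf{ then } (x,w):=(x-2,\;w\pm1) \textbf{ else } x:=x+2,$$
with a fair random sign. Start two runs from $x=0$ and $x=1$, and give them the same samples. Their difference in $x$ stays odd, and they disagree on the test infinitely often. Each disagreement adds a fresh sign to the difference in $w$, so the expected size of that difference is unbounded. Theorem 5.1 nevertheless applies to this body.

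**Example 4.3 (Overlap is needed).** Consider
$$\textbf{if } x\ge1 \textbf{ then } x:=x-2 \textbf{ else if } x\ge0 \textbf{ then } w:=w+1 \textbf{ else } x:=x+2 .$$
Both walls have the same restoring type, and the signature $\{0\}$ is convergent and transversal. But $w$ grows at every iteration from $x=0$, and it never grows from $x=1$.

## 5 Proving Expected Sensitivity for Loops with Conditional Branches

### 5.1 Coupling Two Runs

**Theorem 5.1.** *Consider finitely many bodies that satisfy (H1) and (H2) on $U$ and have only restoring walls. Suppose that the union $\Sigma$ of their signatures is convergent and transversal. Then there are $A,B$ with the following property.*

*For every sequence of these bodies and all inputs $z,z'$, the two runs have a Markovian coupling such that*
$$\mathbb E|Z_\tau-Z'_\tau|\le A|z-z'|+B$$
*for every almost surely finite stopping time $\tau$ with $Z_t,Z'_t\in U$ for all $t<\tau$. The same bound holds for the expected number of iterations up to $\tau$ in which $Z_t-Z'_t$ changes.*

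Throughout, $D=x-x'$ is the difference of the control variables, and $D'$ is its value after one iteration. Define
$$\operatorname{gap}(D)=\min\{|D-SD| : S\in\Sigma,\ SD\ne D\},$$
with $\min\emptyset=\infty$. We first need a potential whose slope can be made as large as we like without increasing its curvature.

**Lemma 5.2.** *There are constants $R\ge1$ and $H$, and smooth convex functions $V_m\ge0$ on $\mathbb R^n$ for $m\ge1$, such that:*

1. *the second derivatives of $V_m$ are bounded by $H$, for all $m$;*
2. *$|D|-C_m\le V_m(D)\le C_m(1+|D|)$ for some constant $C_m$;*
3. *for all $S\in\Sigma$ and all $D$,*
$$V_m(SD)\le V_m(D)-\tfrac12\,\omega_m(D)\,|D-SD|,\qquad \omega_m(D)=\#\{0\le i<m: 2^{i+1}R\le\operatorname{gap}(D)\}.$$

*Proof Sketch.* Convergence gives a norm that decreases by the length of each step. Transversality gives a compact convex set that absorbs small perturbations. We smooth the distance to this set and sum the result over $m$ dyadic scales. The full proof is in Appendix A. ∎

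In the *synchronous coupling* of one iteration, the two runs make the same probabilistic choices. They use the same sample whenever they execute increments with the same distribution, and independent samples otherwise. A *split* occurs when a conditional sends them to leaves with different distributions, or when a linear assignment changes their difference.

**Lemma 5.3.** *There are $C,c_0>0$, independent of $m$, such that the following hold for each of the bodies and all $z,z'\in U$.*

*(a) Under the synchronous coupling,*
$$\mathbb E V_m(D')\le V_m(D)+\mathbb P(\text{split})\,\bigl(C-c_0\,\omega_m(D)\bigr).$$
*No split occurs if $\operatorname{gap}(D)=\infty$.*

*(b) Under every coupling, $\mathbb EV_m(D')\le V_m(D)+C$.*

*Proof.* (a) Suppose that a conditional splits the points $x,x'$. Translate both by the same small generic vector whose direction is close to $\zeta$. This changes neither $D$ nor the selected leaves. Afterwards both points lie in open chambers, and the segment from $x'$ to $x$ meets no intersection of two distinct hyperplanes.

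The segment crosses at least one wall. Orient the normals of the crossed walls so that $a_i\cdot D>0$. By telescoping, the mean increment at $x$ minus that at $x'$ equals $\sum_i\delta_i$. Since $a_i\cdot\delta_i<0$, the vector $\Pi_iD-D$ is a positive multiple of $\delta_i$. In particular, $\operatorname{gap}(D)<\infty$. Convexity and Lemma 5.2(3) give
$$\nabla V_m(D)\cdot(\Pi_iD-D)\le V_m(\Pi_iD)-V_m(D)\le-\tfrac12\omega_m(D)|\Pi_iD-D|.$$
Hence $\nabla V_m(D)\cdot\delta_i\le-\frac12\omega_m(D)|\delta_i|$.

There are finitely many walls and leaves. By Taylor's formula and Lemma 5.2(1), the split therefore changes $V_m$ in expectation by at most $C'-c_0\omega_m(D)$, where $C'\ge0$ and $c_0\in(0,1]$ do not depend on $m$. The same bound holds for a split at a linear assignment, because $\omega_m(D)\ge1$ implies $|D-SD|\ge2R\ge2$.

Within an iteration, the difference equals $D$ until the first split. Each later atomic statement raises $V_m$ by at most $C'$ in expectation. This proves (a), with the constant $C''$ equal to $C'$ times the largest number of atomic statements in a body.

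(b) By (H1), $\mathbb E|D'-D|^2\le4d^2$. So under any coupling,
$$\mathbb EV_m(D')\le V_m(D)+\nabla V_m(D)\cdot\mathbb E[D'-D]+2Hd^2 .$$
The vector $\mathbb E[D'-D]$ is the same for all couplings. By convexity, the sum of the first two terms is at most the value of $\mathbb EV_m(D')$ under the synchronous coupling. By (a), this value is at most $V_m(D)+C''$. Take $C=C''+2Hd^2+1$. ∎

*Proof of Theorem 5.1.* **Steering.** By (H2) there are $q,\rho>0$, with $\rho=1$ over $\mathbb Z^n$, that have the following property. For all $z,z'\in U$ and all $v\in\mathbb X$ with $|v|\le\rho$, one iteration can be coupled so that $D'=D+v$ with probability at least $q$. Indeed, $\nu$ and its translate by $v$ have a common part whose mass is bounded below. We couple the two common parts and sample the remainders independently.

**Flats.** Call the subspaces $\operatorname{Fix}(J)$, for $J\subseteq\Sigma$, *flats*. They include $\mathbb R^n$. For $D\in\mathbb X$ put
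$$s(D,L)=\lceil\operatorname{dist}(D,L\cap\mathbb X)/\rho\rceil .$$
If $s(D,L)\ge1$, then adding a suitable $v\in\mathbb X$ with $|v|\le\rho$ decreases $s(D,L)$.

There is $\kappa$ such that, for every flat $L$, every $S\in\Sigma$ and every $D\in L\cap\mathbb X$,
$$\operatorname{dist}\bigl(D,\,L\cap\ker(I-S)\cap\mathbb X\bigr)\le\kappa|D-SD|. \tag{1}$$
To see this, restrict $I-S$ to $L\cap\mathbb X$. Its image is a subspace or a lattice, so it has a linear (respectively $\mathbb Z$-linear) right inverse $\iota$. The point $D-\iota(D-SD)$ witnesses (1).

**The potential.** Put $\Lambda=(C+2)/q$ and $h_0=0$. For $k=0,\dots,n-1$ define
$$m_k=\Bigl\lceil\frac{C+1+\Lambda^{h_k}}{c_0}\Bigr\rceil,\qquad h_{k+1}=h_k+\Bigl\lceil\frac{\kappa\,2^{m_k}R}{\rho}\Bigr\rceil .$$
Let $m=m_{n-1}$. The definition is not circular, since $C,c_0,q,\rho,\kappa,R$ do not depend on $m$. Set
$$h(D)=\max_{L\text{ flat}}\bigl(h_{\operatorname{codim}L}-s(D,L)\bigr)\in[0,h_n],\qquad \Psi(D)=V_m(D)+\Lambda^{h_n}-\Lambda^{h(D)}\ge V_m(D).$$

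**The coupling.** At each iteration we distinguish two cases.

*Case 1: some flat $L$ attaining the maximum does not contain $D$.* Choose $v$ that decreases $s(D,L)$, and use the steering coupling. With probability at least $q$ we get $h(D')\ge h(D)+1$. By Lemma 5.3(b),
$$\mathbb E\Psi(D')-\Psi(D)\le C+\Lambda^{h(D)}-q\Lambda^{h(D)+1}\le-1 .$$

*Case 2: every flat attaining the maximum contains $D$.* Use the synchronous coupling. If $\operatorname{gap}(D)=\infty$, the difference does not change.

Otherwise let $L$ attain the maximum, and let $k$ be its codimension, so that $h(D)=h_k$. Take any $S$ with $SD\neq D$. The flat $L'=L\cap\ker(I-S)$ has codimension greater than $k$. It does not contain $D$, so it does not attain the maximum. Hence $s(D,L')>h_{k+1}-h_k$, and (1) gives $|D-SD|\ge2^{m_k}R$. Thus $\omega_m(D)\ge m_k$.

Without a split, $D'=D$. With a split, $\Lambda^{h}$ drops by at most $\Lambda^{h_k}$. By Lemma 5.3(a),
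$$\mathbb E\Psi(D')-\Psi(D)\le\mathbb P(\text{split})\bigl(C-c_0m_k+\Lambda^{h_k}\bigr)\le-\mathbb P(\text{split}).$$

**Conclusion.** Call an iteration *marked* if it falls under Case 1 or contains a split. Let $N_t$ count the marked iterations among the first $t$. We have shown that $\Psi(D_t)+N_t$, stopped at $\tau$, is a nonnegative supermartingale. By Fatou's lemma and Lemma 5.2(2),
$$\mathbb E|D_\tau|+\mathbb EN_\tau\le\Psi(D_0)+C_m\le C_m|D_0|+2C_m+\Lambda^{h_n}.$$

The full difference $Z_t-Z'_t$ changes only in marked iterations. It remains to bound the accumulators. In Case 1, the expected change of $W_t-W'_t$ has norm at most $2d$, in the sense that $\mathbb E|\Delta(W-W')|\le 2d$. In Case 2, $W_t-W'_t$ changes only at conditionals that split, and the expected size of each such change is bounded. Therefore
$$\mathbb E|W_\tau-W'_\tau|\le|w-w'|+C^*\,\mathbb EN_\tau$$
for a constant $C^*$, which completes the proof. ∎

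### 5.2 Proving Expected Affine-Sensitivity

**Theorem 5.4.** *Consider a simple while loop such that:*

- *its body satisfies (H1) and (H2) on $[\![\Phi]\!]$;*
- *all its walls are restoring, and its signature is convergent and transversal;*
- *it has a Lipschitz RSM-map $\eta$.*

*Then the loop is affine-sensitive in the Kantorovich distance over $[\![\Phi]\!]\cup\{\eta\le0\}$.*

*Proof.* Let $z\models\Phi$ and $u=\mathbb E_z[T\wedge t]$. By (A1) and the Lipschitz property,
$$\eta(Z_{T\wedge t})\ge-M\max_{i\le T\wedge t}|Z_i-Z_{i-1}| .$$
By (H1), the maximum has second moment at most $d^2u$. So (A3) gives $\epsilon u\le\eta(z)+Md\sqrt u$. Solving for $u$ and letting $t\to\infty$, we obtain
$$\mathbb E_zT\le\frac{2\eta(z)}\epsilon+\Bigl(\frac{Md}\epsilon\Bigr)^2,\qquad \mathbb E_z|Z_T-z|\le d\,\mathbb E_zT. \tag{2}$$

Couple two runs by Theorem 5.1 up to $\tau=T\wedge T'$. We treat the remaining iterations as in [16]. At time $\tau$ one run, say the first, has stopped at a state with $\eta(Z_\tau)\le0$. If the second has not stopped, then $\eta(Z'_\tau)\le M|Z_\tau-Z'_\tau|$, and we let it finish alone. By (2), the expected distance between the outputs is at most
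$$\Bigl(1+\frac{2dM}\epsilon\Bigr)\mathbb E|Z_\tau-Z'_\tau|+d\Bigl(\frac{Md}\epsilon\Bigr)^2 .$$
Theorem 5.1 bounds this by an affine function of $|z-z'|$. ∎

### 5.3 Proving Expected Linear-Sensitivity

A test applied directly to the input can make the output discontinuous. Linear-sensitivity therefore needs noise before the first test. Let $E$ be the coordinate subspace of the control variables and of the accumulators that occur in $\Phi$.

**Theorem 5.5.** *In addition to the hypotheses of Theorem 5.4, let $\mathbb X=\mathbb R^n$. Suppose that the body begins with $z:=z+r_0$, where $r_0$ has a density $\psi$ on $E$ satisfying*
$$\int_E(1+|r|)\,|\psi(r+v)-\psi(r)|\,dr=O(|v|)\quad\text{for } v\in E,\ |v|\le1 .$$
*Then the loop is linear-sensitive in the Kantorovich distance over $[\![\Phi]\!]$.*

Nondegenerate Gaussian densities and uniform densities on boxes satisfy this condition.

*Proof.* Let $s=|z-z'|$. For $s>1$, Theorem 5.4 gives the bound $(A+B)s$.

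Let $s\le1$. Couple the first samples $r_0,r_0'$ maximally, so that $z+r_0$ and $z'+r_0'$ agree on $E$ outside an event $F$. The hypothesis on $\psi$ gives
$$\mathbb E\bigl[(1+|r_0|+|r_0'|)\mathbf 1_F\bigr]=O(s).$$

Outside $F$, continue synchronously. The runs agree on every test and on the guard, so their outputs differ by at most $s$.

On $F$, finish the iteration synchronously. The conditional expected distance of the resulting states is $O(1+|r_0|+|r_0'|)$. By (A2), both states lie in $[\![\Phi]\!]\cup\{\eta\le0\}$ almost surely. Applying Theorem 5.4 to them shows that $F$ contributes $O(s)$. ∎

## 6 Necessity of the Criterion

We now prove the other direction of Theorem 3.6. For a type $(a,\delta)$ and a sign $\sigma$, let $G(a,\delta,\sigma)$ be the following body with one accumulator. With probability $1/2$, it adds to $x$ a uniform point of the unit ball. Otherwise it executes
$$\textbf{if } a\cdot x\ge0\textbf{ then }(x,w):=(x,w)+(\delta/2,\sigma)\textbf{ else }(x,w):=(x,w)-(\delta/2,\sigma).$$
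This body satisfies (H2), and its only wall has type $(a,\delta)$.

**Proposition 6.1.** *A set containing a type that is not restoring is unsafe.*

*Proof.* Let $a\cdot\delta\ge0$. Iterate $G(a,\delta,1)$ from $(x_0,0)$ and from $(-x_0,0)$, where $s=a\cdot x_0>0$. Ties have probability zero, so the two runs are mirror images in law. It suffices to show that, for the first run,
$$\mathbb EW_t=\tfrac12\sum_{i<t}\mathbb E\operatorname{sgn}(a\cdot X_i)\longrightarrow\infty .$$

If $a\cdot\delta=0$, then $a\cdot X_i=s+Y_i$ for a symmetric random walk $Y$ with bounded steps. The $i$th summand is $\mathbb P(|Y_i|<s)$, and the sum diverges by recurrence.

If $a\cdot\delta>0$, then $a\cdot X_i$ has bounded steps and a constant positive drift while it is positive. For large $s$ it stays positive forever with probability at least $3/4$. Each summand is then at least $1/2$. ∎

**Proposition 6.2.** *A set of restoring types whose projections are not convergent is unsafe.*

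*Proof.* Scale the types so that $a_j\cdot\delta_j=-2$. We use the finite family of bodies $G(a_j,\delta_j,\pm1)$.

A *phase* consists of $t$ iterations of one body $G(a_j,\delta_j,\sigma)$. Let $Y_t$ be the number of executions of the **then**-arm minus that of the **else**-arm. Then $\mathbb EX_t=\mathbb EX_0+\mathbb EY_t\,\delta_j/2$ and $W_t=W_0+\sigma Y_t$. Writing $\beta_t=\mathbb E[a_j\cdot X_t]$, we get $\mathbb EY_t=a_j\cdot\mathbb EX_0-\beta_t$. Hence
$$\mathbb EX_t=\Pi_j\mathbb EX_0-\beta_t\delta_j/2,\qquad \mathbb EW_t=\mathbb EW_0+\sigma\,(a_j\cdot\mathbb EX_0-\beta_t). \tag{3}$$

The process $a_j\cdot X_t$ has bounded steps and drift $1/2$ towards zero. So for small $\theta>0$ there are $\alpha<1$ and $C$ with
$$\mathbb Ee^{\theta|a_j\cdot X_{t+1}|}\le\alpha\,\mathbb Ee^{\theta|a_j\cdot X_t|}+C .$$
Consequently, for every bounded initial distribution, $|\beta_t|$ is eventually below a constant that depends only on the family.

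Fix $A$. By Theorem 3.4, there is a finite trajectory $D_i=\Pi_{j_i}D_{i-1}$ with
$$\sum_i|a_{j_i}\cdot D_{i-1}|>A|D_0| .$$
Run one phase for each $i$, with type $j_i$ and with $\sigma$ equal to the sign of $a_{j_i}\cdot D_{i-1}$. Use the inputs $(\lambda D_0,0)$ and $(0,0)$, and make each phase long enough for both runs. By (3), the expected final values of $w$ differ by at least
$$\lambda\sum_i|a_{j_i}\cdot D_{i-1}|-O(1),$$
where the error does not depend on $\lambda$. For any $B$, this exceeds $A\lambda|D_0|+B$ when $\lambda$ is large. ∎

**Proposition 6.3.** *Let a set of restoring types have spanning normals. If its projections are convergent but not transversal, then the set is unsafe.*

*Proof Sketch.* When transversality fails for $J$, a sequence of branches from $J$ converts mean-zero noise into a systematic displacement along $\operatorname{Fix}(J)$. Some other test sees this displacement. We let that test switch the noise on and off. Its wall then becomes repelling, although its own jump is restoring. The full proof is in Appendix B. ∎

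These three propositions complete the proof of Theorem 3.6.

**Remark 6.4.** Propositions 6.1 and 6.3 iterate a single body $P$. In those cases, **while** $t\ge1$ **do** $P$; $t:=t-1$ **od** is a loop with a linear RSM-map that is not expected affine-sensitive.

Transversality does not follow from convergence. The projections that send $(x_1,x_2)$ to $(0,x_2)$, to $(0,x_1+x_2)$ and to $(x_1,0)$ form a convergent set, but the first two violate transversality.

## 7 An Automated Approach

The hypothesis on branches in Theorem 5.4 is independent of the RSM-map, so the two can be checked separately. We give two sufficient tests for the former, and then a complete semi-algorithm.

**Proposition 7.1.** *Let $\Sigma$ consist of the projections of restoring types $(a_j,\delta_j)$. Each of the following conditions implies that $\Sigma$ is convergent and transversal.*

*(a) There are a positive definite matrix $Q$ and numbers $\lambda_j>0$ with $Q\delta_j=-\lambda_ja_j$ for all $j$. In this case $\Sigma$ may also contain matrices that are self-adjoint for the inner product $Q$ and have spectrum in $(-1,1]$.*

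*(b) There are weights $c_i>0$ with $\sum_{i\ne j}c_i|a_i\cdot\delta_j|<c_j|a_j\cdot\delta_j|$ for all $j$.*

Condition (a) is a semidefinite feasibility problem. Condition (b) is a linear one, of the kind introduced by Harrison and Reiman [9].

*Proof.* (a) The projections are $Q$-orthogonal. So all members of $\Sigma$ are self-adjoint with spectrum in $(-1,1]$, and for some $\alpha>0$,
$$\|D\|_Q^2-\|SD\|_Q^2\ge\alpha\|D-SD\|_Q^2 .$$
Steps therefore tend to zero, and Theorem 3.4 gives convergence. Moreover, $\operatorname{Mov}(J)$ is the $Q$-orthogonal complement of $\operatorname{Fix}(J)$.

(b) Applying $\Pi_j$ decreases $\sum_ic_i|a_i\cdot D|$ by at least a fixed multiple of $|a_j\cdot D|$, so steps are summable. By diagonal dominance, every principal submatrix of $(a_i\cdot\delta_j)$ is nonsingular. This gives transversality. ∎

**Corollary 7.2.** *Two types with independent normals in $\mathbb R^2$ form a safe set if and only if both are restoring and*
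$$|a_1\cdot\delta_2|\,|a_2\cdot\delta_1|<|a_1\cdot\delta_1|\,|a_2\cdot\delta_2| .$$

*Proof.* The inequality is equivalent to condition (b). Suppose that it fails. Start from a nonzero vector in $a_1^\perp$ and apply $\Pi_2,\Pi_1$ alternately. Every two steps, the step length is multiplied by the ratio of the left side to the right side, so it does not tend to zero. Now apply Theorem 3.6. ∎

**Theorem 7.3.** *There is an algorithm that, given a finite set of rational matrices, halts if and only if the set is convergent and transversal. Hence safety is semi-decidable for rational types with spanning normals.*

The proof is in Appendix C.

## 8 Case Studies

*Load balancing.* In Example 4.1, the types are
$$(e_2-e_1,\ \mu_1e_1-\mu_2e_2),\qquad(e_1,-e_1),\qquad(e_2,-e_2).$$
They satisfy Proposition 7.1(a) with $Q=\operatorname{diag}(1/\mu_1,1/\mu_2)$. The first three lines of the body give (H2). The function $\eta=\mathtt{cap}-x_1-x_2$ is a Lipschitz RSM-map with $\epsilon=\min(\mu_1,\mu_2)/6$.

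By Theorem 5.4, the final backlog and idle time are affine-sensitive in the Kantorovich distance. The coefficients do not depend on `cap` or on the initial backlog.

*Max-weight selection.* Let $v_1,\dots,v_N$ be distinct vectors. Consider a conditional that selects the index $i$ maximizing $v_i\cdot x+c_i$ and then adds an increment to $x$ with mean $-v_i$. The increment may have any distribution with finite variance, and it may update the accumulators arbitrarily.

Every wall has type $(v_i-v_l,\,v_l-v_i)$ for some $i,l$, so Proposition 7.1(a) holds with $Q=I$. Therefore Theorem 5.1 applies to every body that combines such conditionals with increments and satisfies (H2). Examples are joining the shortest queue with a common mean job size, serving the longest queue with an unreliable server, and stochastic subgradient steps on convex piecewise-linear losses. No recurrence assumption is needed, so for queues the result holds in underload, at critical load and in overload.

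## 9 Related Work

Chaudhuri et al. [6] prove continuity of deterministic programs by showing that the two arms of a branch agree on its boundary. Our arms need not agree there. Moosbrugger et al. [13] compute derivatives of moments with respect to parameters for a class of loops. Chatterjee et al. [5] use martingales to bound distances between output distributions from below.

*Comparison with [16].* We take from that work the notion of affine-sensitivity, the RSM-maps, and the treatment of runs that terminate at different times. Its rule for global sensitivity needs a non-expansive body, which may be nonlinear, and it needs no overlap. Our rule allows discontinuous bodies, controls the whole output distribution, and comes with a converse.

*Comparison with relational logics.* The systems of [1, 2] are general frameworks for checking coupling arguments, and [2] also has completeness theorems. Theorem 5.1 constructs a coupling and an invariant for a whole class of programs. Theorem 3.6 identifies the largest sets of types for which such uniform bounds exist.

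*Comparison with deterministic reflection.* Dupuis and Ishii [7] derive Lipschitz continuity of the Skorokhod map from an invariant convex set. Krejčí and Vladimirov [11] derive it from a paracontractivity condition and transversality of the reflection projections. Our two matrix conditions are essentially theirs, and the norm and the set in Appendix A are those of [11, 15] and [7].

For convex piecewise-linear potentials, related pathwise bounds follow from the perceptron cycling theorem [4] and from the work of Sharifnassab et al. [14]. In all these results the correction made at a boundary is deterministic, and noise enters additively. They do not cover arms with different distributions.

*Couplings.* Our steering step is a standard shift coupling of random walks [12]. Modifying a distance to reward coalescence is familiar from the work of Eberle [8]. To our knowledge, the hierarchy of flats, its combination with the multiscale potential, and the converse are new.

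## 10 Conclusion

For linear tests and random increments with overlap, the safety of a set of conditional branches depends only on their normals and mean jumps, and Theorem 3.6 gives the exact condition. Combined with a Lipschitz ranking supermartingale, the condition yields sensitivity for loops with input-dependent termination time. It remains open to obtain moderate coefficients, to decide the criterion, and to extend it to nested loops and nonlinear tests.

## References

1. A. Aguirre, G. Barthe, J. Hsu, B. L. Kaminski, J.-P. Katoen, C. Matheja. A pre-expectation calculus for probabilistic sensitivity. POPL 2021.
2. M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. A quantitative probabilistic relational Hoare logic. POPL 2025.
3. G. Barthe, T. Espitau, B. Grégoire, J. Hsu, P.-Y. Strub. Proving expected sensitivity of probabilistic programs. POPL 2018.
4. H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26, 1970.
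5. K. Chatterjee, E. K. Goharshady, P. Novotný, Đ. Žikelić. Equivalence and similarity refutation for probabilistic programs. PLDI 2024.
6. S. Chaudhuri, S. Gulwani, R. Lublinerman. Continuity analysis of programs. POPL 2010.
7. P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35, 1991.
8. A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166, 2016.
9. J. M. Harrison, M. I. Reiman. Reflected Brownian motion on an orthant. *Ann. Probab.* 9, 1981.
10. Z. Huang, Z. Wang, S. Misailovic. PSense: automatic sensitivity analysis for probabilistic programs. ATVA 2018.
11. P. Krejčí, A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwendungen* 20, 2001.
12. T. Lindvall. *Lectures on the Coupling Method.* Wiley, 1992.
13. M. Moosbrugger, J. Müllner, L. Kovács. Automated sensitivity analysis for probabilistic loops. arXiv:2305.15259.
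14. A. Sharifnassab, J. N. Tsitsiklis, S. J. Golestani. Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems. arXiv:1807.08139.
15. A. Vladimirov, L. Elsner, W.-J. Beyn. Stability and paracontractivity of discrete linear inclusions. *Linear Algebra Appl.* 312, 2000.
16. P. Wang, H. Fu, K. Chatterjee, Y. Deng, M. Xu. Proving expected sensitivity of probabilistic programs with randomized variable-dependent termination time. POPL 2020. arXiv:1902.04744.

## Appendix A: Proof of Lemma 5.2

**A ranking norm.** Let $N(D)$ be the supremum of $|D_l|+\sum_{t=1}^l|D_t-D_{t-1}|$ over all finite trajectories with $D_0=D$. By Theorem 3.4 it is finite. It is a norm, it satisfies $N\ge|\cdot|$, and
$$N(SD)\le N(D)-|D-SD|\qquad(S\in\Sigma). \tag{4}$$

**Blocks contract.** For nonempty $J\subseteq\Sigma$, a *$J$-block* is a word over $J$ that contains every member of $J$, while no proper prefix does. The members of $J$ map $\operatorname{Mov}(J)$ into itself.

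Let $D\in\operatorname{Mov}(J)$, and let $\lambda$ be the length of its trajectory along a $J$-block. Each $S\in J$ is applied at a point within distance $\lambda$ of $D$, and it moves that point by at most $\lambda$. Hence
$$|D-SD|\le(1+\|I-S\|)\lambda .$$
By transversality, $D\mapsto\max_{S\in J}|D-SD|$ is a norm on $\operatorname{Mov}(J)$. So $\lambda\ge(1-\theta)N(D)$ for a constant $\theta<1$. By (4), every $J$-block contracts $N$ on $\operatorname{Mov}(J)$ by the factor $\theta$.

**An invariant set.** Consider the affine maps
$$u\mapsto Su+(I-S)v,\qquad S\in J,\ |v|\le1 .$$
They preserve $\operatorname{Mov}(J)$. We show by induction on $J$ that the orbit of $0$ under them is bounded. This is trivial for $J=\emptyset$.

A composite along a $J$-block has a linear part that contracts $N$ on $\operatorname{Mov}(J)$ by $\theta$. Its constant term is the image of $0$. This term is bounded by induction, because deleting the last letter leaves a word over a proper subset of $J$.

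Every word over $J$ is a sequence of $J$-blocks followed by a word over a proper subset. The blocks contribute a bounded geometric series. The last word has a bounded constant term, and its linear part does not increase $N$. This proves the claim.

Let $K$ be the closed convex hull of the orbit for $J=\Sigma$. It is compact and invariant under all the maps above.

**One scale.** Put $g(D)=\min_{u\in K}N(D-u)$. This function is convex, nonnegative and Lipschitz. Let $R\ge1$ be at least $|(I-S)(u-v)|$ for all $S\in\Sigma$, $u\in K$ and $|v|\le1$.

Fix $S$, $D$ and $v$ with $|v|\le1$. Choose $u\in K$ with $g(D+v)=N(D+v-u)$. The point $u'=Su+(I-S)v$ lies in $K$, and $SD+v-u'=S(D+v-u)$. By (4),
$$g(SD+v)\le g(D+v)-|(I-S)(D+v-u)|\le g(D+v)-(|D-SD|-R)_+ .$$

Let $f(D)=\mathbb E\,g(D+v)$, where $v$ has a smooth density supported in the unit ball. Then $f$ is smooth and convex, it has bounded second derivatives, and $f-N$ is bounded. Averaging the last inequality gives
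$$f(SD)\le f(D)-(|D-SD|-R)_+ .$$

**All scales.** Define
$$V_m(D)=\sum_{i=0}^{m-1}2^if(2^{-i}D).$$
The second derivatives of the $i$th term are $2^{-i}$ times those of $f$, which gives (1) of the lemma. Part (2) holds because $f\ge0$ and $f-N$ is bounded. Finally,
$$V_m(SD)\le V_m(D)-\sum_{i<m}(|D-SD|-2^iR)_+ .$$
If $SD\ne D$, each index counted by $\omega_m(D)$ contributes at least $|D-SD|/2$. This gives part (3). ∎

## Appendix B: Proof of Proposition 6.3

**Notation.** Let $J$ violate transversality, and let $\Gamma$ be the product of the members of $J$ in a fixed order. By convergence, the powers $\Gamma^i$ tend to a matrix $\Gamma_\infty$. Steps along the cyclic trajectory tend to zero, so the range of $\Gamma_\infty$ lies in $\operatorname{Fix}(J)$. Also, $\Gamma_\infty$ is the identity on $\operatorname{Fix}(J)$.

Since $\operatorname{Fix}(J)\cap\operatorname{Mov}(J)\ne\{0\}$, we have $\Gamma_\infty\delta_j\ne0$ for some $j\in J$. Put $b=\delta_j/(a_j\cdot\delta_j)$. Since the normals span, there is a type $(a_k,\delta_k)$ with
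$$\gamma:=a_k\cdot\Gamma_\infty b\ne0 .$$
Replacing $(a_j,\delta_j)$ by its negative if necessary, we assume $\gamma>0$.

Let $\ell(x)$ be the supremum of the lengths of the trajectories from $x$ over $J$. This is a seminorm with kernel $\operatorname{Fix}(J)$. For $\Pi\in J$ it satisfies $\ell(\Pi x)\le\ell(x)-|x-\Pi x|$. By convexity,
$$\ell(y)\le\ell(x)-|x-y|\quad\text{for all $y$ on the segment from $x$ to $\Pi x$.} \tag{5}$$

Let $\chi(y)=y+\max(0,-a_j\cdot y)\,b$. This map applies $\Pi_j$ when $a_j\cdot y<0$, and it is the identity otherwise.

Given $i$ and $R$, let $F$ be the map that applies $\chi$ and then the factors of $\Gamma^i$, with each single move cut off at length $R$. Each cut-off move is a Lipschitz map. For a constant $C$ put
$$\theta_\pm(x)=\pm a_k\cdot x-C\ell(x).$$

**Claim.** *There are $C,i,R$ such that, for all $x$, all $\xi\in\{0,2b,-2b\}$ and both signs,*
$$\theta_\pm(F(x+\xi))-\theta_\pm(x)\ge\pm a_k\cdot\Gamma_\infty\chi(\xi)-\gamma/8 . \tag{6}$$

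*First suppose that no move is cut off.* Write $x=x_0+x_1$ with $x_0=\Gamma_\infty x\in\operatorname{Fix}(J)$. The map $I-\Gamma_\infty$ vanishes on the kernel of $\ell$, so $|x_1|=O(\ell(x))$. We have
$$F(x+\xi)=x_0+\Gamma^i\chi(x_1+\xi).$$
With $\Gamma_\infty$ in place of $\Gamma^i$, the left side of (6) would be
$$\pm a_k\cdot\bigl(\Gamma_\infty\chi(x_1+\xi)-x_1\bigr)+C\ell(x)\ \ge\ \pm a_k\cdot\Gamma_\infty\chi(\xi)+(C-C_1)\ell(x),$$
where $C_1$ does not depend on $C,i,R$. Fix $C\ge1+\max(C_1,\|a_k\|_\infty)$.

Restoring $\Gamma^i$ changes the left side by $O\bigl(\|\Gamma^i-\Gamma_\infty\|(1+\ell(x))\bigr)$. Fix $i$ so large that this is at most $\gamma/8+\ell(x)$. Then (6) holds.

*Now suppose that some move is cut off.* The moves then have total length at least $R$. By (5) and the choice of $C$,
$$\theta_\pm(F(x+\xi))\ge\theta_\pm(x+\xi)+R .$$
Both $|\theta_\pm(x+\xi)-\theta_\pm(x)|$ and the right side of (6) are bounded independently of $R$ and $x$. So (6) holds for large $R$, and the claim is proved.

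**Implementing $F$.** Fix a small $\varepsilon>0$. For a type $(a,\delta)$ from $J$, write $\hat\delta=\delta/|\delta|$. Repeat $\lceil R/\varepsilon\rceil$ times the conditional
$$\textbf{if } a\cdot x\ge0\textbf{ then }x:=x+\varepsilon\hat\delta\textbf{ else }x:=x-\varepsilon\hat\delta .$$
This realizes the cut-off projection with error $O(\varepsilon)$, uniformly in $x$. Replacing the **then**-arm by **skip** realizes the cut-off version of $\chi$ in the same way. All these walls have type $(a,\delta)$. Since the cut-off moves are Lipschitz, we obtain a sequence $F_\varepsilon$ of conditionals that computes $F$ with uniform error $O(\varepsilon)$.

**The body.** With probability $1/2$, add to $x$ a uniform point of the ball of radius $\varepsilon$. Otherwise perform three steps.

1. If $a_k\cdot x\ge0$, add $(\xi+\varepsilon\delta_k,\,1)$ to $(x,w)$, where $\xi=\pm2b$ with a fair sign. If not, subtract $1$ from $w$.
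2. Execute $F_\varepsilon$.
3. Set $x:=x-\Gamma_\infty b/2$.

The wall in step 1 has type $(a_k,\delta_k)$, and (H2) holds. So this is a $\mathcal B$-body, and its increments are bounded.

**Divergence.** Note that $\chi(2b)=2b$ and $\chi(-2b)=\chi(0)=0$. Step 3 changes $\theta_\pm$ by $\mp\gamma/2$.

If $\theta_+(x)>0$, then $a_k\cdot x>0$. By (6), the three steps raise $\theta_+$ in expectation by at least
$$\gamma-\gamma/8-\gamma/2-O(\varepsilon).$$
If $\theta_-(x)>0$, then $a_k\cdot x<0$, and (6) applies with $\xi=0$. The three steps raise $\theta_-$ by at least
$$-\gamma/8+\gamma/2-O(\varepsilon).$$
So for small $\varepsilon$, each of $\theta_\pm(X_t)$ has bounded steps and drift at least $\gamma/8$ while it is positive.

Start from $(\pm s\Gamma_\infty b,0)$, where $\theta_\pm=s\gamma$. By Azuma's inequality and a union bound over time, for large $s$ the process $\theta_\pm(X_t)$ stays positive forever with probability at least $3/4$. Hence $\mathbb EW_t\ge t/4$ from the first input, and $\mathbb EW_t\le-t/4$ from the second. The inputs are fixed and $t$ is arbitrary, so no coefficients $A,B$ exist. ∎

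## Appendix C: Proof of Theorem 7.3

The algorithm first checks that $\mathbb R^n=\operatorname{Fix}(J)\oplus\operatorname{Mov}(J)$ for all $J$, and it runs forever if not. A convergent transversal set passes this check. Indeed, with $\Gamma_\infty$ defined from $J$ as in Appendix B, we have $\Gamma_\infty x\in\operatorname{Fix}(J)$ and $x-\Gamma_\infty x\in\operatorname{Mov}(J)$.

Let $P_J$ be the projection onto $\operatorname{Fix}(J)$ along $\operatorname{Mov}(J)$. It is rational, and $SP_J=P_JS=P_J$ for all $S\in J$.

Let $\mathcal W_J$ be the set of products of words whose set of letters is exactly $J$, so that $\mathcal W_\emptyset=\{I\}$. We process the subsets $J$ in order of size. For each one we obtain a procedure that approximates the bounded set $\mathcal W_J$ by finite sets, to any given Hausdorff distance.

The products of $J$-blocks form the set $\bigcup_{S\in J}S\,\mathcal W_{J\setminus\{S\}}$, which we can already approximate. Search over integers $l$ and precisions until the approximations certify that every product of $l$ blocks is within $1/2$ of $P_J$. If $\Sigma$ is convergent and transversal, the search succeeds, because blocks contract $\operatorname{Mov}(J)$ uniformly (Appendix A).

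Suppose that the search has succeeded. Then every product of $lt$ blocks is within $2^{-t}$ of $P_J$. Each element of $\mathcal W_J$ comes from a nonempty sequence of blocks followed by a word over a proper subset of $J$. So it is either within a prescribed distance of $P_J$, or a product of a computably bounded number of factors from sets that we can approximate. This gives the procedure for $\mathcal W_J$.

It also shows that every infinite product over $J$ that uses each member infinitely often converges to $P_J$. Every infinite product over $\Sigma$ has a tail of this form for some $J$. Hence, if all searches succeed, $\Sigma$ is convergent, and the initial check shows that it is transversal. The algorithm halts exactly in that case.

The statement about safety follows from Theorem 3.6, since being restoring is a sign check. ∎
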